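\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SQV}{\textsc{SliceQV}}
\DeclareMathOperator{\tr}{tr}

\title{\SQV: Quadratic Voting Attains the Optimal\\ Byzantine Robustness Rate of Truthful Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning (FL) needs aggregation rules that withstand malicious parties and give self-interested parties no reason to misreport. Chu and Laoutaris proposed quadratic voting for this purpose. In this paper, we determine how much robustness truthfulness costs. We allow arbitrary payments and randomisation, and assume that a party's utility depends on its private vector in $\R^d$ as a linear or squared-distance utility does. With $n$ parties, $1\le f\le n/8$ attackers and $D=\min(d,n)$, the best achievable ratio of squared error to the top eigenvalue of the honest covariance is
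\[
\Theta\Big(\frac{f^2}{n}\log\Big(1+\frac{\sqrt D}{f}\Big)+\frac{f^2D}{n^2}\Big),
\]
against $\Theta(f/n)$ without incentives. This rate is attained by \SQV, which holds a budgeted quadratic vote along random directions. For spherical Gaussian updates of unknown variance, we find the truthful minimax error with its exact constant as $n\to\infty$, for every attacker fraction in $(0,1/2)$ and uniformly in $d$. Finally, for Gaussian updates and any profile of dataset sizes, square-root votes capped by a budget are optimal among truthful mechanisms, up to constant factors in the error and in the number of attackers.
\end{abstract}

\section{Introduction}
The aggregation step of FL turns many private updates into one public decision. Chu and Laoutaris~\cite{fedqv} treat this step as an election. Their rule \textsc{FedQV} borrows from \emph{Quadratic Voting} (QV)~\cite{lalley}: the votes of a party grow with the square root of its dataset size and are limited by a budget. They aim for a rule that is both truthful and robust to poisoning.

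\paragraph{The problem}
The truthfulness claim of~\cite{fedqv} concerns a scalar bid, but a self-interested party can also distort the update itself. Meanwhile, the strongest Byzantine defences have an error that does not grow with the dimension~\cite{trilemma,dkk}, and they are designed without regard to incentives. Could suitable prices make such a defence truthful? If not, how robust can a truthful mechanism be, and does QV reach that limit?

\paragraph{Our approach}
For the upper bounds, we project the updates on a random direction, hold a quadratic vote on that line, and average over directions. The lower bounds rest on a conflict. An accurate rule must listen to honest parties, while a dimension-free rule must largely ignore parties whose updates lean in a common direction. A party whose true update leans that way then gains by hiding the fact, and no payment can remove this gain.

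\paragraph{Our contributions.}
We give matching bounds over all truthful mechanisms, with no assumption of anonymity, continuity or efficient computation. Throughout, a party with private vector $x$ values the aggregate $\theta$ at $\ip{x}{\theta}-\Psi(\theta)$, for a common function $\Psi$. This covers squared distance to an ideal model and the first-order gain from a gradient step.

\paragraph{Our findings.} We prove the following.

\textbullet\ For $1\le f\le n/8$, \SQV\ has the optimal worst-case robustness among truthful mechanisms, up to an absolute constant (Theorems~\ref{th:truth} and~\ref{th:main}). The optimal rate has three regimes.

\textbullet\ For spherical Gaussian updates of unknown variance, its median version is asymptotically minimax among truthful mechanisms, including the constant (Theorem~\ref{th:exact}).

\textbullet\ For Gaussian updates from datasets of sizes $N_i$, the votes $\sqrt{\min(N_i,B)}$ suggested by \textsc{FedQV}, cast in a weighted median with an explicit budget $B$, are optimal up to constant factors in the error and in $f$ (Theorem~\ref{th:sizes}).

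\textbullet\ For Gaussian updates with known covariance $\Sigma$, an error of order $(f/n)\sqrt{\tr\Sigma}$ remains unavoidable even if lying may gain up to $\tr\Sigma/(8n)$ (Theorem~\ref{th:approx}).

\section{Related Work}
\subsection{Election and Incentive Mechanisms}
Without payments, strategyproofness leads to median rules~\cite{moulin,kim}. Jia~\cite{jia} proves a rigidity theorem for deterministic rules in every dimension, and Barak~\cite{barak} studies randomly rotated medians. Both measure quality by social cost. El-Mhamdi et al.~\cite{geomed} quantify the manipulability of the geometric median. Payments that encourage honest updates in FL are designed in~\cite{dorner,chakarov}. These works do not bound the Byzantine error of all mechanisms with payments.

Averaging a median over directions gives the projection median of Durocher and Kirkpatrick~\cite{dk}, which is known to be a weighted average of the points~\cite{dls}. Chen and Wang~\cite{chenwang} average majority votes over directions to obtain truthful rules on a sphere without transfers. They show that their incentive and efficiency axioms force such a formula, and our auxiliary Lemma~\ref{le:slice} is in the same spirit. Our prices are Myerson payments~\cite{myerson}, and we use Rochet's convexity condition~\cite{rochet}.

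\subsection{Byzantine-robust FL Aggregation}
Huber~\cite{huber} proved that the median has minimax bias on the line. In high dimension, Tukey's median~\cite{cgr} and spectral methods~\cite{dkk,lrv} avoid the $\sqrt d$ growth in bias suffered by coordinate-wise rules. Allouah et al.~\cite{trilemma} introduced the worst-case criterion that we use, and attained the optimal coefficient $O(f/n)$ with the rule SMEA. For the coordinate-wise trimmed mean~\cite{yin}, which Myerson payments make truthful, the analysis in~\cite{mixing} gives $O(fD/n)$. For unequal datasets, Portnoy et al.~\cite{portnoy} truncate the declared sizes and Zhao et al.~\cite{zhao} use size-dependent Huber losses. Neither considers incentives.

Our lower bounds borrow three ideas: the correlation identity behind fingerprinting in differential privacy~\cite{bsu}, Hunt--Stein averaging over a group, and mean-value identities of \'Asgeirsson's type~\cite{asg}.

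\section{Methodology}
\subsection{Federated Learning Setting}
Party $i\in[n]$ holds a private vector $x_i\in\R^d$, such as a gradient or a local model. The reports are the rows of an $n\times d$ matrix $X$. A \emph{mechanism} maps $X$, measurably and possibly at random, to an aggregate $\theta\in\R^d$ and real payments $p_i$. The utility of party $i$ is
\begin{equation}\label{eq:utility}
\ip{x_i}{\theta}-\Psi(\theta)-p_i ,
\end{equation}
where $\Psi$ is fixed and $\theta,\Psi(\theta),p_i$ are integrable. The choice $\Psi=\|\theta\|^2/2$ describes the loss $\|\theta-x_i\|^2/2$. The choice $\Psi=0$ describes the first-order gain from a step along $-\theta$ when $x_i$ is a gradient.

\begin{definition}
A mechanism is \emph{$\eta$-truthful} if, whatever its vector and the other reports, no party can raise its expected utility by more than $\eta$ by misreporting. It is \emph{truthful} if this holds with $\eta=0$.
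\end{definition}

An unknown set $S$ of $n-f$ parties is honest, and the others report arbitrary vectors. Let $\bar x_S$ be the honest mean, and let $\sigma_S^2$ be the top eigenvalue of $\frac1{n-f}\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top$.

\begin{definition}[after~\cite{trilemma}]
A mechanism is \emph{$(f,\kappa)$-robust} if $\E\|\theta-\bar x_S\|^2\le\kappa\sigma_S^2$ for every $X$ and every $S$ of size $n-f$.
\end{definition}

We also study the \emph{Gaussian model}. Here sizes $N_1\ge\dots\ge N_n>0$ have been announced, and the honest vectors are independent with $x_i\sim\N(\mu,\sigma^2I_d/N_i)$. The set $S$ is fixed before the data are drawn, and the attackers may see the honest vectors. The \emph{risk} of a mechanism is the supremum of $(\E\|\theta-\mu\|^2)^{1/2}/\sigma$ over $\mu$, $\sigma>0$, $S$ and all attacks. We write $R_f^*$ for the infimum of the risk over truthful mechanisms.

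Throughout, $D=\min(d,n)$, $\Phi$ is the standard normal distribution function, and $c,C>0$ are absolute constants that may change between lines.

\subsection{\SQV: Quadratic Voting along Random Directions}
A \emph{scalar rule} is a function $g:\R^n\to\R$ that is nondecreasing in each argument and satisfies $g(\alpha y+\beta\mathbf 1)=\alpha g(y)+\beta$ for $\alpha\ge0$ and $\beta\in\R$. Such a rule is $1$-Lipschitz in the maximum norm. With $\xi\sim\N(0,I_d)$ and $u$ uniform on the unit sphere, put
\begin{equation}\label{eq:slice}
F_g(X)=\E_\xi[\xi\,g(X\xi)]=d\,\E_u[u\,g(Xu)].
\end{equation}
This map commutes with translations and dilations. For $1\le m<n/2$, the mechanism $\SQV(m)$ uses the trimmed mean $g$, which drops the $m$ smallest and the $m$ largest values and averages the other $q=n-2m$. It has three steps.

\underline{\textbf{Budgets:}} For each party $i$ and direction $\xi$, sort the projections $\ip{x_j}{\xi}$ of the \emph{other} parties as $y_{(1)}\le\dots\le y_{(n-1)}$. Party $i$ may vote within $\mathcal B_i(\xi)=[y_{(m)},y_{(n-m)}]$.

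\underline{\textbf{Votes:}} Its vote $v_i(\xi)$ is the point of $\mathcal B_i(\xi)$ closest to $\ip{x_i}{\xi}$. Then
\begin{equation}\label{eq:vote}
g(X\xi)=v_i(\xi)/q+(\text{a term that does not depend on }x_i).
\end{equation}

\underline{\textbf{Outcome and prices:}} The server outputs $\theta=F_g(X)$ and charges
\begin{equation}\label{eq:price}
p_i=\frac1{2q}\,\E_\xi\big[v_i(\xi)^2\big]-\Psi(\theta).
\end{equation}
A vote thus has a linear effect and a quadratic price. The last term is the same for every party.

\subsection{\SQV\ with Unequal Datasets}
For $r\in[n]$, let $\tilde a_i=\sqrt{\min(N_i,N_r)}$, and let $\mathcal I_r(f)$ be the unique $\mathcal I>0$ with
\begin{equation}\label{eq:info}
\sum_{i=1}^n\min\Big(\frac{\tilde a_i^2}{\mathcal I^2},\frac{\tilde a_i}{f\mathcal I}\Big)=1 .
\end{equation}
When $4f\le n$, \emph{weighted} \SQV\ gives party $i$ the weight
\[
\sqrt{\min(N_i,B)},\qquad B=\min\big(N_{4f},\ \mathcal I_{4f}(f)^2/f^2\big).
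\]
It uses the weighted median $g(y)$, the least $t$ such that the parties with $y_i\le t$ hold at least half of the weight. As a function of $y_i$, this is the projection on an interval $\mathcal B_i$ determined by the others. Hence~\eqref{eq:vote} holds with $q=1$, and we again charge~\eqref{eq:price}.

\section{Theoretical Analysis}
We first establish truthfulness, then our main result, Theorem~\ref{th:main}, and then the Gaussian results and the consequences for training. All proofs are in Appendix~\ref{ap}.

\subsection{Truthfulness}
\begin{theorem}\label{th:truth}
For the utilities~\eqref{eq:utility}, $\SQV(m)$ is truthful. So is weighted \SQV, for any fixed announced sizes.
\end{theorem}

\subsection{Worst-case Robustness}
\begin{theorem}\label{th:main}
Let $1\le f\le n/8$ and $d\ge1$, and put
\[
\varrho=\frac{f^2}{n}\log\Big(1+\frac{\sqrt D}{f}\Big)+\frac{f^2D}{n^2}.
\]
\emph{(i)} For $m=\min\big(\lfloor n/4\rfloor,\,2f\lceil\min(f,\sqrt D)\rceil\big)$, $\SQV(m)$ is $(f,C\varrho)$-robust.

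\noindent\emph{(ii)} Every truthful $(f,\kappa)$-robust mechanism has $\kappa\ge c\varrho$.
\end{theorem}

\begin{remark}
Without incentives the optimal coefficient is $\Theta(f/n)$~\cite{trilemma}. Up to constants, truthfulness multiplies it by the following factor.
\begin{center}
\begin{tabular}{l|ccc}
attackers & $f\le\sqrt D$ & $\sqrt D\le f\le n/\sqrt D$ & $f\ge n/\sqrt D$\\\hline
factor & $f\log(1+\sqrt D/f)$ & $\sqrt D$ & $fD/n$
\end{tabular}
\end{center}
Even one attacker costs a factor of order $\log D$. In particular, for large $D$ no payments make SMEA truthful. In the middle regime, \SQV\ improves the known guarantee of the coordinate-wise trimmed mean by a factor of order $\sqrt D$.
\end{remark}

\begin{remark}\label{re:frames}
The integral~\eqref{eq:slice} can be sampled. Draw $D$ independent uniformly random orthonormal bases, and replace $\E_\xi$ by $1/D$ times the sum over their vectors. The resulting mechanism runs in polynomial time, is truthful for every draw, and is still $(f,C\varrho)$-robust.
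\end{remark}

\subsection{Gaussian Updates}
\begin{theorem}\label{th:exact}
In the Gaussian model with all $N_i=1$, let $n\to\infty$ and $f/n\to\varepsilon\in(0,1/2)$. Then, uniformly in $d$,
\[
R_f^*=(1+o(1))\,\gamma_d\,\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\qquad
\gamma_d=d\,\E|u_1|=\frac{d\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)} .
\]
This value is attained by $\SQV(\lfloor(n-1)/2\rfloor)$, whose output is the projection median.
\end{theorem}

\begin{remark}
Since $\gamma_1=1$, the case $d=1$ gives Huber's minimax bias. For large $d$ we have $\gamma_d\sim\sqrt{2d/\pi}$. By comparison, for small $\varepsilon$ Tukey's median has error $O(\varepsilon+\sqrt{d/n})$ with high probability~\cite{cgr}.
\end{remark}

\begin{theorem}\label{th:sizes}
Consider the Gaussian model with any sizes $N_1\ge\dots\ge N_n>0$ and $1\le f<n$.

\noindent\emph{(i)} If $4f\le n$, weighted \SQV\ has risk at most $C\sqrt d/\mathcal I_{4f}(f)$.

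\noindent\emph{(ii)} $R_f^*\ge\sqrt d/\big(42\,\mathcal I_{\lceil f/2\rceil}(f)\big)$.

\noindent Consequently, if $8f<n$, the risk in (i) is at most $CR_{8f}^*$, and also at most $C\sqrt{N_{\lceil f/2\rceil}/N_{4f}}\;R_f^*$.
\end{theorem}

\begin{remark}
The attackers may have announced false sizes. Adding parties can only increase $\mathcal I_{4f}(f)$, so (i) also holds with this quantity computed from the honest sizes alone, provided $n-f\ge4f$. We do not claim that announcing one's true size is a dominant strategy.
\end{remark}

The exact constant in Theorem~\ref{th:exact} is proved for unknown $\sigma$ and exact truthfulness. The order of magnitude needs neither.

\begin{theorem}\label{th:approx}
Let $1\le f<n$, and let the honest vectors be independent $\N(\mu,\Sigma)$ with $\Sigma$ known. For every $\eta$-truthful mechanism with $\eta\le\tr\Sigma/(8n)$,
\[
\sup_{\mu,\,S,\,\mathrm{attack}}\big(\E\|\theta-\mu\|^2\big)^{1/2}\ge\frac{f}{22n}\sqrt{\tr\Sigma}.
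\]
\end{theorem}

\subsection{Convergence}
\begin{corollary}\label{co:fl}
Let $1\le f\le n/8$, and let $\mathcal L_S$ be the average honest loss.

\noindent\emph{(i)} Suppose that $\mathcal L_S$ is $L$-smooth and that the honest gradients satisfy $\sigma_S\le\sigma$ at every model. Run $w^{t+1}=w^t-\theta^t/L$, where $\theta^t$ aggregates the gradients at $w^t$ as in Theorem~\ref{th:main}(i). Then
\[
\frac1T\sum_{t<T}\|\nabla\mathcal L_S(w^t)\|^2\le\frac{2L(\mathcal L_S(w^0)-\inf\mathcal L_S)}{T}+C\varrho\sigma^2 .
\]
\emph{(ii)} Consider any interactive protocol with payments for the losses $\|w-x_i\|^2/2$. Suppose that, whatever the vectors on which the others run it, no party gains in expectation by running it on a false vector. If its output always satisfies $\E\|\nabla\mathcal L_S(\hat w)\|^2\le\kappa\sigma_S^2$, then $\kappa\ge c\varrho$.
\end{corollary}

\begin{remark}
Part (ii) allows any number of rounds, reputation scores and adaptive budgets. For its losses, one round of \SQV\ is truthful and matches the bound. For the general losses of part (i), we claim truthfulness only within each round, for the first-order utility.
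\end{remark}

\section{Conclusion}
For the utilities~\eqref{eq:utility}, payments cannot reconcile truthfulness with dimension-free robustness. We have determined the best rate that remains when $f\le n/8$, and budgeted quadratic voting attains it. Our mechanism lets the server see individual updates, and its payments are not budget-balanced. We leave open whether either restriction can be removed, and whether the same rate is attainable with truthfulness over a whole training run for general losses.

\appendix
\section{Proof of Theoretical Analysis}\label{ap}

\subsection{Preliminaries}
Given a mechanism, write $F(X)=\E[\theta\mid X]$. By Jensen's inequality, $F$ inherits every mean-square guarantee of $\theta$. Suppose that the mechanism is $\eta$-truthful and that $X,X'$ differ only in row $i$. Adding the incentive constraints of the types $x_i$ and $x_i'$ cancels $\Psi$ and the payments, and gives
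\begin{equation}\label{eq:mono}
\ip{F(X')-F(X)}{x_i'-x_i}\ge-2\eta .
\end{equation}
If $\eta=0$, the truthful utility of party $i$ is a finite supremum of affine functions of $x_i$. It is therefore convex, with $F$ as a subgradient~\cite{rochet}. Hence, if $F$ is locally integrable,
\begin{equation}\label{eq:jac}
\text{each distributional Jacobian }J_i=\partial F/\partial x_i\text{ is symmetric and positive semidefinite.}
\end{equation}
Applying Cauchy--Schwarz in each direction shows that, for every real function $h$,
\begin{equation}\label{eq:bessel}
\|\E_\xi[\xi\,h(\xi)]\|^2\le\E_\xi h(\xi)^2 .
\end{equation}
We also use the standard bound $\E\|Z\|_{\rm op}^2\le C(k+r)$ for a $k\times r$ matrix of independent standard normal entries~\cite{vershynin}.

\subsection{Lemmas}
The first lemma compares the influence that accuracy requires honest parties to have with the influence that robustness permits. It concerns the following experiment.

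Fix a pool $P\subseteq[n]$, scales $s_i\in(0,1]$, a distribution $\pi$ on $P$, an integer $h\ge1$, a number $\alpha\in(0,1]$ and a covariance $\Sigma$. Put $\tau^2=\tr\Sigma$. Independently draw
\[
\mu\sim\N(0,\alpha^2\Sigma),\qquad \nu,Z_i\sim\N(0,\Sigma),\qquad i_1,\dots,i_h\sim\pi .
\]
For $0\le j\le h$, let $A_j=\{i_1,\dots,i_j\}$, and let $X^j$ be the profile with
\[
x_i=\nu+(1+s_i)Z_i\ \ (i\in A_j),\qquad x_i=\mu+s_iZ_i\ \ (i\in P\setminus A_j),\qquad x_i=0\ \ (i\notin P).
\]
Write $F^j=F(X^j)$.

\begin{lemma}\label{le:infl}
Let $F$ satisfy~\eqref{eq:mono}. Let $t$ be a square-integrable random vector, independent of $\nu$, with $\E\|F^j-t\|^2\le\delta^2$ for all $j$. Then for some $j<h$ both of the following hold:
\begin{align}
\E\sum_{i\in P\setminus A_j}\frac{\ip{F^j}{Z_i}}{s_i}&\ge\frac{\E\ip t\mu}{\alpha^2}-\frac{\delta\tau}{\alpha},\label{eq:need}\\
\E\sum_{i\in P\setminus A_j}\pi_i\ip{F^j}{Z_i}&\le\frac{10\delta\tau}{h}+4\eta .\label{eq:permit}
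\end{align}
\end{lemma}

A \emph{similarity} is a map $Tx=\lambda Ox+b$ with $\lambda>0$ and $O$ orthogonal. It acts on a profile row by row.

\begin{lemma}\label{le:slice}
Let $G$ be Lipschitz, satisfy~\eqref{eq:jac} and commute with all similarities. Then $g(y)=\ip{G(ye_1^\top)}{e_1}$ is a scalar rule, and $G=F_g$.
\end{lemma}

\begin{lemma}\label{le:sym}
Let $F$ come from a truthful mechanism and satisfy one of the following guarantees for all $S$ of size $n-f$:

\emph{(a)} $\|F(X)-\bar x_S\|^2\le\kappa\sigma_S^2$ for all $X$;

\emph{(b)} $\E\|F(X)-\mu\|^2\le\delta^2\sigma^2$ for all $\mu$ and $\sigma>0$, when the rows in $S$ are independent $\N(\mu,\sigma^2I_d)$ and the other rows are any fixed vectors.

\noindent Then $F_g$ satisfies the same guarantee for some permutation-invariant scalar rule $g$.
\end{lemma}

\begin{lemma}\label{le:trim}
If $2f\le m\le n/4$, then $\SQV(m)$ is $(f,\kappa)$-robust with
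$\kappa=C\big(\frac mn+\frac{f^2}{n}\log(1+\frac Dm)\big)$.
\end{lemma}

\subsection{Proof of Lemmas}
\paragraph{Proof of Lemma~\ref{le:infl}}
Condition on the indices $i_1,\dots,i_h$. The centred Gaussian vectors
\[
\sum_{i\in P\setminus A_j}\frac{Z_i}{s_i}-\frac{\mu}{\alpha^2}\qquad\text{and}\qquad\sum_{i\in A_j}\frac{Z_i}{1+s_i}-\nu
\]
are uncorrelated with every row of $X^j$, so they are independent of $F^j$. The first one shows that the left side of~\eqref{eq:need} equals $\E\ip{F^j}{\mu}/\alpha^2$. Cauchy--Schwarz then gives~\eqref{eq:need} for every $j$.

For $i\in A_j$, let $\beta_i$ be the conditional mean of $\ip{F^j}{Z_i}$ given the indices. The second vector gives
\[
\E\sum_{i\in A_j}\frac{\beta_i}{1+s_i}=\E\ip{F^j-t}{\nu}\le\delta\tau .
\]
Resample $Z_i$, apply~\eqref{eq:mono} and take expectations. This gives $2(1+s_i)\beta_i\ge-2\eta$, so $\beta_i+\eta\ge0$. Let $U_j$ be the set of parties that occur exactly once among $i_1,\dots,i_j$. Since $1\le1+s_i\le2$,
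\begin{equation}\label{eq:once}
\E\sum_{i\in U_j}\beta_i\le2\,\E\sum_{i\in A_j}\frac{\beta_i+\eta}{1+s_i}\le2\delta\tau+2j\eta .
\end{equation}

Now compare $X^j$ with $X^{j+1}$. They are equal unless $i_{j+1}\notin A_j$. Let $\chi$ be the indicator of this event. When it occurs, one row moves by $\nu-\mu+Z_{i_{j+1}}$, so~\eqref{eq:mono} gives
\[
\E[\chi\ip{F^j}{Z_{i_{j+1}}}]\le\E[\chi\ip{F^{j+1}}{Z_{i_{j+1}}}]+\E\ip{F^{j+1}-F^j}{\nu-\mu}+2\eta .
\]
The left side is that of~\eqref{eq:permit}. By exchangeability of the indices and~\eqref{eq:once}, the first term on the right is at most $2\delta\tau/(j+1)+2\eta$.

Sum over $\lfloor h/2\rfloor\le j<h$. The numbers $1/(j+1)$ sum to at most $1$. The second terms telescope to at most $2\delta\cdot\sqrt2\tau$. The total is thus at most $5\delta\tau+4\eta\lceil h/2\rceil$, and one of its $\lceil h/2\rceil$ terms satisfies~\eqref{eq:permit}.\qed

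\paragraph{Proof of Lemma~\ref{le:slice}}
Mollifying $G$ shows that it satisfies~\eqref{eq:mono} with $\eta=0$, so $g$ is nondecreasing. Equivariance and continuity give the remaining property of a scalar rule.

Let $u,u'$ be uniform unit vectors and let $O$ be a uniform orthogonal matrix, all independent. Put $M=uu'^\top$ and $M'=u_1'O$. For every fixed $z$, both $Mz$ and $M'z$ have the law of $u_1'\|z\|u$. We claim that
\begin{equation}\label{eq:mean}
\E[M\,H(XM)]=\E[M'\,H(XM')]
\end{equation}
for every Lipschitz $H$ whose Jacobians $J_i$ are symmetric.

Gaussian convolution preserves this symmetry and approximates $H$ uniformly, so we may assume that $H$ is entire. Fix parties $i_1,\dots,i_k$, not necessarily distinct, and consider the tensor
\[
(c_0,\dots,c_k)\longmapsto\frac{\partial^kH_{c_0}}{\partial x_{i_1c_1}\cdots\partial x_{i_kc_k}}(0).
\]
By symmetry of $J_{i_l}$, it is unchanged when $c_0$ and $c_l$ are exchanged. These exchanges generate all permutations. The tensor is therefore symmetric, and hence a linear combination of tensors $z^{\otimes(k+1)}$. So each Taylor term of $H$ is a linear combination of maps $X\mapsto z\prod_l\ip{z}{x_{i_l}}$. For such a map,
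\[
M\,H(XM)=Mz\prod_l\ip{Mz}{x_{i_l}},
\]
whose mean depends only on the law of $Mz$. The Taylor series converges uniformly on bounded sets, and $M,M'$ are bounded. This proves~\eqref{eq:mean}.

Take $H=G$. Equivariance gives $M\,G(XM)=u\,g(Xu)$ and $M'G(XM')=u_1'^2\,G(X)$. Since $\E u_1'^2=1/d$, we obtain $G=F_g$.\qed

\paragraph{Proof of Lemma~\ref{le:sym}}
Let $\mathcal K$ be the set of maps in $L^2_{\rm loc}$ that satisfy~\eqref{eq:jac} and the guarantee. In this definition (a) is required for almost every $X$, and (b) for almost every choice of the fixed rows. The set $\mathcal K$ is convex and closed, hence weakly closed. It is bounded in $L^2$ on each compact set; in case (b) this holds because the Gaussian density is bounded below there. It contains $F$. It is invariant under permutations of the parties, and under the conjugation $H\mapsto H^T=T^{-1}\circ H\circ T$ by any similarity $T$.

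Average $F$ over permutations. For $R>0$, let $F_R\in\mathcal K$ be the average of the conjugates of the result by
\[
Tx=e^sOx+e^{2R}z ,
\]
where $s$ is uniform on $[0,R]$, $O$ is uniform orthogonal and $z\sim\N(0,I_d)$, independently. For a fixed similarity $T_0x=e^aO_0x+b$, the laws of $T$ and $TT_0$ differ in total variation by at most $|a|/R+e^{-R}\|b\|$. As $\mathcal K$ is bounded, $(F_R)^{T_0}-F_R\to0$ in $L^2_{\rm loc}$ when $R\to\infty$. A weak subsequential limit $G\in\mathcal K$ is therefore permutation-invariant and commutes with each similarity, almost everywhere.

Translation equivariance gives $\sum_iJ_i=I_d$. Together with~\eqref{eq:jac}, this yields $0\preceq J_i\preceq I_d$, so $G$ has a Lipschitz version. By continuity and Fatou's lemma, that version satisfies the symmetries and the guarantee everywhere. Lemma~\ref{le:slice} completes the proof.\qed

\paragraph{Proof of Lemma~\ref{le:trim}}
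Translate so that $\bar x_S=0$, and write $\sigma=\sigma_S$. Note that $q\ge n/2$. Let $X'$ be $X$ with the attackers' rows replaced by $0$. Its rows sum to $0$, and $\|X'\|_{\rm op}^2\le n\sigma^2$.

\emph{Error at $X'$.} On a profile with distinct rows, Gaussian integration by parts gives $F_g=\sum_iw_ix_i$, where $qw_i$ is the probability that party $i$ is not trimmed. Thus $0\le w_i\le1/q$ and $\sum_iw_i=1$. By continuity and compactness, such weights exist on every profile. Hence
\[
\|F_g(X')\|^2\le n\sigma^2\sum_i\Big(w_i-\frac1n\Big)^2\le n\sigma^2\Big(\frac1q-\frac1n\Big)\le\frac{4m}{n}\sigma^2 .
\]

\emph{Effect of the attackers.} Let $\ell=m-f+1\ge m/2$, and let $r(\xi)$ be the $\ell$-th largest of the numbers $|\ip{x_i}{\xi}|$, $i\in S$. Restore the attackers one at a time. At each step, at least $\ell$ honest projections lie at or above the upper end of the attacker's interval $\mathcal B_i(\xi)$, and at least $\ell$ lie at or below its lower end. The interval is thus contained in $[-r(\xi),r(\xi)]$. By~\eqref{eq:vote} and~\eqref{eq:bessel},
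\[
\|F_g(X)-F_g(X')\|^2\le(2f/q)^2\,\E r(\xi)^2 .
\]
For every $t\ge0$ we have
\[
r(\xi)^2\le tn\sigma^2+\frac1\ell\sum_{i\in S}\big(\ip{x_i}{\xi}^2-tn\sigma^2\big)_+ .
\]
The honest rows satisfy $\|x_i\|^2\le n\sigma^2$ and $\sum_{i\in S}\|x_i\|^2\le nD\sigma^2$. For $Z\sim\N(0,1)$, the inequality $y_+\le4e^{y/4-1}$ gives $\E(Z^2-t)_+\le3e^{-t/4}$. Therefore
\[
\E r(\xi)^2\le n\sigma^2\big(t+3(D/\ell)e^{-t/4}\big).
\]
Choosing $t=4\log(1+D/\ell)$ bounds this by $7n\sigma^2\log(1+D/\ell)\le14n\sigma^2\log(1+D/m)$. The triangle inequality finishes the proof.\qed

\subsection{Proof of Theorem~\ref{th:truth}}
By~\eqref{eq:slice}--\eqref{eq:price}, a party with true vector $x$ obtains
\[
\frac1q\,\E_\xi\Big[\ip x\xi\,v_i(\xi)-\frac12v_i(\xi)^2\Big]
\]
plus a term that its report does not affect. Every report produces votes $v_i(\xi)\in\mathcal B_i(\xi)$. On this interval the integrand is largest at the point closest to $\ip x\xi$. The truthful report produces that point for all $\xi$ at once.\qed

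\subsection{Proof of Theorem~\ref{th:main}}
\paragraph{Upper bound}
The chosen $m$ lies in $[2f,n/4]$, so Lemma~\ref{le:trim} applies. We have $m/n\le4f\min(f,\sqrt D)/n\le C\varrho$. If $m=\lfloor n/4\rfloor$, then $\log(1+D/m)\le8D/n$. Otherwise $m\ge f\min(f,\sqrt D)$, so $\log(1+D/m)\le2\log(1+\sqrt D/f)$. This proves (i).

For Remark~\ref{re:frames}, the proof of Theorem~\ref{th:truth} applies direction by direction. One random basis gives an unbiased estimate of $F_g$. Apply Lemma~\ref{le:trim} with $d=1$ to each of its coordinates. The squared distance from the estimate to $\bar x_S$ is then at most $Cm/n$ times the trace of the honest covariance, hence at most $C(m/n)D\sigma_S^2$. Averaging $D$ bases leaves a variance of at most $C(m/n)\sigma_S^2$.

\paragraph{Lower bound, polynomial terms}
Let $2f\le k\le n$ and $1\le r\le\min(k,d)$. Use Lemma~\ref{le:infl} with $P=[k]$, $s_i=1$, $\pi$ uniform, $h=f$, and $\Sigma$ the projection on $r$ coordinates. Let $S$ be the complement of an $f$-element subset of $[k]$ that contains $A_f$, chosen from the indices alone. The rows in $S$ are the same in every $X^j$. We may thus take $t=\bar x_S$ and $\delta^2=\kappa\,\E\sigma_S^2$. Here $\E\ip t\mu/\alpha^2=r(k-f)/(n-f)\ge rk/(2n)$. Combining~\eqref{eq:need} and~\eqref{eq:permit} gives
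\begin{equation}\label{eq:poly}
\sqrt{\kappa\,\E\sigma_S^2}\ \ge\ \frac{k\sqrt r}{2n\,(1/\alpha+10k/f)} .
\end{equation}

First take $k=n$, $r=D$ and $\alpha=1$. The common shift $\mu$ does not affect $\sigma_S$, so $\E\sigma_S^2\le C$. Hence $\kappa\ge cf^2D/n^2$.

Next take $r=\min(D,f^2)$, $k=2f\lceil\sqrt r\rceil$ and $\alpha=r^{-1/2}$. Then $r\le k$ and $2f\sqrt r\le k\le4f\sqrt r$. If $k\le n$, then
\[
\E\sigma_S^2\le\frac{2}{n-f}\,\E\big(k\|\mu\|^2+\|(Z_i)_{i\le k}\|_{\rm op}^2\big)\le\frac{Ck}{n},
\]
and~\eqref{eq:poly} gives $\kappa\ge ck/n\ge cf\sqrt r/n$. If $k>n$, the first choice gives the same bound, because $f^2D/n^2\ge f^2r/n^2\ge f\sqrt r/(4n)$. Altogether,
\[
\kappa\ge c\Big(\frac{f^2}{n}\min\Big(1,\frac{\sqrt D}{f}\Big)+\frac{f^2D}{n^2}\Big).
\]
This proves (ii) when $\Lambda=D/f^2$ is at most any given absolute constant.

\paragraph{Lower bound, logarithmic term}
It remains to prove $\kappa\ge c(f^2/n)\log\Lambda$ for large $\Lambda$. Put $n'=n-f$. We may assume $\kappa n'\le f^2\sqrt\Lambda$, since otherwise we are done. By Lemma~\ref{le:sym}, we may also assume $F=F_g$ with $g$ permutation-invariant. Put $k=\lfloor D/2\rfloor$ and $\ell=\lfloor(\log\Lambda)/20\rfloor\ge1$.

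Choose orthonormal vectors $e,e_0,\dots,e_k$. Draw $s_0,\dots,s_k$ independently and uniformly from the grid $\{\sqrt{\ell/p}:p=\ell,\dots,2\ell\}\subset[2^{-1/2},1]$. The set $S$ consists of $k$ parties at $s_1e_1,\dots,s_ke_k$ and $n'-k$ parties at $0$, so $\sigma_S^2\le1/n'$. Let $Y\in\R^{n'}$ be their projections on $\xi$, and let $\zeta=\ip e\xi$, which is independent of $Y$. The function
\[
Q(t)=\E\big[g(Y,t,\dots,t)-g(Y,-t,\dots,-t)\big],\qquad t\ge0,
\]
is nonnegative and nondecreasing. We bound its limit $Q(\infty)$ from both sides.

\emph{Step 1: robustness bounds $Q$.} Let all $f$ attackers report $Le$. The mean of $\ip Fe$ over the scales is $\frac12\E[|\zeta|Q(L|\zeta|)]$, and robustness bounds it by $\sqrt{\kappa/n'}$. Letting $L\to\infty$ gives
\begin{equation}\label{eq:Qup}
Q(\infty)\le\sqrt{2\pi\kappa/n'} .
\end{equation}

\emph{Step 2: accuracy fixes the sensitivity at every scale.} Fix $0\le j<f$. Let one attacker report $s_0e_0$, let $j$ attackers report $Le$, and let the others report $-Le$. Define
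\[
W_{j,\zeta}(y)=\E_Y\,g\big(Y,y,\underbrace{L\zeta,\dots,L\zeta}_{j},\underbrace{-L\zeta,\dots,-L\zeta}_{f-1-j}\big),\qquad W_j=\E_\zeta W_{j,\zeta}.
\]
These functions are nondecreasing and $1$-Lipschitz. Let $\varphi_s$ be the density of $\N(0,s^2)$, and let $Z\sim\N(0,1)$. Permutation invariance of $g$ and integration by parts give, for $1\le i\le k$,
\[
\E[\ip F{e_i}\mid s_i=s]=\E[Z\,W_j(sZ)]=s\int W_j'\varphi_s .
\]
Robustness gives $\sum_{i=1}^k(\ip F{e_i}-s_i/n')^2\le\kappa/n'$. Take expectations and apply Jensen's inequality conditionally on each $s_i$. For every $s$ in the grid, we obtain
\begin{equation}\label{eq:scales}
\Big|n'\int W_j'\varphi_s-1\Big|\le\sqrt{2(\ell+1)\kappa n'/k}\le4\sqrt\ell\,\Lambda^{-1/4}.
\end{equation}

\emph{Step 3: the sensitivity extends far into the tails.} Let $\psi(y)$ be the probability of at least $\ell$ successes in $2\ell$ independent trials, each with success probability $e^{-y^2/(2\ell)}$. Then $0\le\psi\le1$. Moreover $\psi(y)\ge1/2$ when $y^2\le2\ell\log2$, so $\int\psi\ge\sqrt\ell$. Expanding the binomial sum gives
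\[
\psi(y)=\sum_{p=\ell}^{2\ell}b_p\,e^{-py^2/(2\ell)},\qquad\sum_p|b_p|\le9^\ell\le\Lambda^{1/8}.
\]
Each exponential equals $\sqrt{2\pi}\,s\varphi_s$ for some $s$ in the grid. By~\eqref{eq:scales}, for large $\Lambda$,
\[
n'\int W_j'\psi\ge\sqrt\ell-4\sqrt{2\pi\ell}\,\Lambda^{-1/8}\ge\sqrt\ell/2 .
\]
On the other hand,
\[
\int W_{j,\zeta}'\psi\le W_{j,\zeta}(L|\zeta|)-W_{j,\zeta}(-L|\zeta|)+\int_{|y|>L|\zeta|}\psi .
\]
When summed over $j$, the differences telescope to $Q(L|\zeta|)$, by permutation invariance. Average over $\zeta$ and let $L\to\infty$. This gives $Q(\infty)\ge f\sqrt\ell/(2n')$. Together with~\eqref{eq:Qup}, it yields $\kappa\ge f^2\ell/(8\pi n')$, as required.\qed

\subsection{Proof of Theorem~\ref{th:exact}}
Put $b=\Phi^{-1}(1/(2(1-\varepsilon)))$. Let $Y\sim\N(0,I_{n-f})$, with order statistics $Y_{(j)}$. When $\mu=0$ and $\sigma=1$, the honest projections on any unit vector $u$ have the law of $Y$.

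\paragraph{Lower bound}
Suppose that a truthful mechanism has finite risk $\delta$, and take $g$ from Lemma~\ref{le:sym}(b). Let $\mu=0$ and $\sigma=1$, and let all attackers report $Le_1$. By~\eqref{eq:slice} and the symmetry of $u_1$,
\[
\delta\ge\E\ip{F_g}{e_1}=\frac d2\,\E\Big[|u_1|\big(g(Y,L|u_1|\mathbf 1_f)-g(Y,-L|u_1|\mathbf 1_f)\big)\Big],
\]
where $Y$ and $u$ are independent. Let $\Delta=\min_{1\le j\le n-2f}(Y_{(j+f)}-Y_{(j)})$. For $t\ge\|Y\|_\infty+\Delta$, each entry of the sorted vector $(Y,t\mathbf 1_f)$ exceeds the corresponding entry of the sorted vector $(Y,-t\mathbf 1_f)$ by at least $\Delta$. Since $g$ is a permutation-invariant scalar rule, its two values differ by at least $\Delta$. Fatou's lemma, as $L\to\infty$, gives
\[
\delta\ge\gamma_d\,\E\Delta/2 .
\]
By the Glivenko--Cantelli theorem, all the intervals $[Y_{(j)},Y_{(j+f)}]$ have Gaussian measure $\varepsilon/(1-\varepsilon)+o(1)$, uniformly in $j$ and in probability. The shortest interval of measure $\varepsilon/(1-\varepsilon)$ is $[-b,b]$. Hence $\liminf\E\Delta\ge2b$. The law of $\Delta$ does not depend on $d$, so the bound is uniform.

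\paragraph{Upper bound}
Let $m=\lfloor(n-1)/2\rfloor$, which is at least $f$ for large $n$. By equivariance, take $\mu=0$ and $\sigma=1$. Under every attack, $g(Xu)$ lies between the honest order statistics of ranks $m+1-f$ and $n-m$. These central Gaussian order statistics converge in $L^2$ to $-b$ and $b$. Therefore $|g(Xu)|\le b+E_u$, where $E_u\ge0$ depends only on the honest projections on $u$, and $\E E_u^2=o(1)$ uniformly in $u$ and $d$. For every unit vector $e$,
\[
\ip{F_g(X)}{e}\le d\,\E_u\big[|\ip ue|(b+E_u)\big]\le\gamma_db+\sqrt d\,(\E_uE_u^2)^{1/2}.
\]
The risk is thus at most $\gamma_db+o(1)\sqrt d$. Finally, $\gamma_d=d\sqrt{2/\pi}/\E\|\xi\|\ge\sqrt{2d/\pi}$.\qed

\subsection{Proof of Theorem~\ref{th:sizes}}
\paragraph{Upper bound}
By equivariance, take $\mu=0$ and $\sigma=1$. Put $\mathcal I=\mathcal I_{4f}(f)$, $b_i=\tilde a_i/\mathcal I$ and $\omega_i=\min(b_i,1/f)$. The $\omega_i$ are proportional to the weights of the mechanism, and~\eqref{eq:info} reads $\sum_i\omega_ib_i=1$. The first $4f$ terms of this sum are equal and are the largest. Hence $b_i\le1$ for all $i$, and $\sum_{i\in S}\omega_ib_i\ge3/4$.

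Fix a unit vector $u$ and $s\ge16$. Call party $i$ \emph{large} if $b_i\sqrt s\ge1$, and \emph{small} otherwise. Let $V=\sum\omega_i$ over the large honest parties, and let $W=\sum\omega_ib_i$ over the small honest parties. Then $V+W\ge3/4$.

The attackers hold weight at most $(V+W\sqrt s)/3$. Indeed, their weight is at most $f\omega_1\le1$. If party $1$ is large, then $V\ge3f\omega_1$. Otherwise $V=0$ and $W\sqrt s\ge3$.

Let $\chi_i=1$ if $\ip{x_i}{u}\ge s/\mathcal I$, and $\chi_i=-1$ otherwise. If some attack makes $g(Xu)\ge s/\mathcal I$, then
\begin{equation}\label{eq:signs}
\sum_{i\in S}\omega_i\chi_i\ge-(V+W\sqrt s)/3 .
\end{equation}
A large honest party has $\Pr(\chi_i=1)\le e^{-s/2}$. By Markov's inequality, these parties contribute at most $-2V/3$ to the sum, except with probability $6e^{-s/2}$. A small honest party has
\[
\E\chi_i\le1-2\Phi(b_i\sqrt s)\le-\tfrac23b_i\sqrt s .
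\]
Outside the exceptional event,~\eqref{eq:signs} therefore forces the contribution of the small parties to exceed its mean by at least $(V+W\sqrt s)/3$. This is impossible if $W=0$. Otherwise, since their squared weights sum to at most $W$, Hoeffding's inequality bounds its probability by
\[
\exp\Big(-\frac{(V+W\sqrt s)^2}{18W}\Big)\le e^{-\sqrt s/24}.
\]
The lower tail is handled in the same way. Integrating these bounds over $s$ gives $\E g(Xu)^2\le C/\mathcal I^2$ under every attack. By~\eqref{eq:bessel}, $\E\|F_g\|^2\le d\,\E g(Xu)^2\le Cd/\mathcal I^2$.

\paragraph{Lower bound}
Let a truthful mechanism have finite risk $R$. Put $r=\lceil f/2\rceil$, $\mathcal I=\mathcal I_r(f)$, $a_i=\sqrt{N_i}$ and $P=\{r,\dots,n\}$. Split $P$ into $P_1=\{i\in P:a_i>\mathcal I/f\}$ and its complement $P_2$. By~\eqref{eq:info},
\[
\sum_{i\in P_1}a_i\le f\mathcal I,\qquad\sum_{i\in P_2}a_i^2\le\mathcal I^2 .
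\]
Choose $0<\sigma\le a_n$ with $\sigma R\le\sqrt d/2$. Apply Lemma~\ref{le:infl} with $\Sigma=I_d$, $\alpha=1$, $s_i=\sigma/a_i$, $h=f-r+1\ge f/2$ and $t=\mu$. Let $\pi$ be supported on $P_1$ and proportional to $a_i$ there; if $P_1$ is empty, take any $\pi$.

In each $X^j$, at most $(r-1)+h=f$ parties depart from the model, so we may take $\delta=\sigma R$. By~\eqref{eq:need},
\[
\E\sum_{i\in P\setminus A_j}a_i\ip{F^j}{Z_i}\ge\sigma d/2 .
\]
By~\eqref{eq:permit}, the parties in $P_1$ contribute at most $20\,\mathcal I\delta\sqrt d$. The parties in $P_2$ contribute
\[
\E\Big\langle F^j-\mu,\sum_{i\in P_2\setminus A_j}a_iZ_i\Big\rangle\le\mathcal I\delta\sqrt d .
\]
Hence $R\ge\sqrt d/(42\,\mathcal I)$.

The two consequences follow from~\eqref{eq:info}, which gives
\[
\mathcal I_{4f}(8f)\le\mathcal I_{4f}(f)\qquad\text{and}\qquad\mathcal I_{\lceil f/2\rceil}(f)\le\sqrt{N_{\lceil f/2\rceil}/N_{4f}}\;\mathcal I_{4f}(f).
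\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:approx}}
Let $\delta$ be the supremum in the statement, which we may assume finite. Apply Lemma~\ref{le:infl} with $P=[n]$, $s_i=\alpha=1$, $\pi$ uniform, $h=f$ and $t=\mu$. It gives
\[
\tau^2-\delta\tau\le10n\delta\tau/f+4n\eta .
\]
Since $4n\eta\le\tau^2/2$, we obtain $\delta\ge f\tau/(22n)$.\qed

\subsection{Proof of Corollary~\ref{co:fl}}
Smoothness gives
\[
\mathcal L_S(w^{t+1})\le\mathcal L_S(w^t)-\frac1{2L}\|\nabla\mathcal L_S(w^t)\|^2+\frac1{2L}\|\theta^t-\nabla\mathcal L_S(w^t)\|^2 .
\]
Summing over $t$ and applying Theorem~\ref{th:main}(i) proves (i).

For (ii), consider the mechanism that simulates the protocol on the reported vectors and returns $\hat w$ together with the total payments. It is truthful for $\Psi=\|\theta\|^2/2$. Attackers can follow the protocol on vectors of their choice, and $\nabla\mathcal L_S(\hat w)=\hat w-\bar x_S$. The mechanism is therefore $(f,\kappa)$-robust, and Theorem~\ref{th:main}(ii) applies.\qed

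\end{document}
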